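# A short convergence proof for the three-term method TTRMIL+ with Wolfe parameter σ ≤ 1/4, and a counterexample for σ > 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

TTRMIL+ is a three-term conjugate gradient (CG) method due to Sulaiman et al. Their main theorem asserts that $\liminf\|g_k\|=0$ for all Wolfe parameters $0<\delta<\sigma<1$, provided that the level set is bounded and the gradient is Lipschitz. We give a short direct proof for $\sigma\le 1/4$. It requires only a lower bound on the objective and a Lipschitz gradient on the level set, and it yields a rate. For larger $\sigma$, the same proof covers every run that satisfies a sufficient descent condition. The unrestricted theorem is false: for every $\sigma\in(1/4,1)$ we construct a smooth function on $\mathbb R^2$ that meets the original assumptions and admits a run with descent directions, strong Wolfe steps, and gradients bounded away from zero.

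**MSC:** 90C30; 90C06; 65K05

**Keywords:** Three-term CG method; Wolfe line search; Sufficient descent; Global convergence; Counterexample

## 1 Introduction

We are concerned with the unconstrained problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1.1}$$
for a continuously differentiable $f$ with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and all norms are Euclidean.

A CG method starts with $d_0=-g_0$ and takes steps
$$x_{k+1}=x_k+s_k,\qquad s_k=t_kd_k,\qquad t_k>0.\tag{1.2}$$
Given $0<\delta<\sigma<1$, the standard Wolfe line search accepts any $t_k$ for which
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\tag{1.3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$
The strong Wolfe line search replaces (1.4) with
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.5}$$
The directions satisfy the sufficient descent condition if, for some $\kappa\in(0,1]$,
$$g_k^Td_k\le-\kappa\|g_k\|^2\qquad\text{for all }k.\tag{1.6}$$

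For two-term directions $d_k=-g_k+\beta_kd_{k-1}$, Rivaie et al. [1] introduced the first coefficient below, and Dai [2] truncated it to the second:
$$\beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad
\beta_k^{\rm RMIL+}=\begin{cases}\beta_k^{\rm RMIL},&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\0,&\text{otherwise.}\end{cases}\tag{1.7}$$
Yousif [3] analyzed RMIL+ under the strong Wolfe line search. The constant $1/4$ and the bound $\|g_k\|\le2\|d_k\|$, which both arise below, have counterparts in that work.

Zhang, Zhou and Li [4] obtained (1.6) for the Polak–Ribière–Polyak method by adding a multiple of $y_{k-1}$ to the direction. Liu, Feng and Zou [5] applied this device to RMIL and proved that the resulting method, TTRMIL, converges under (1.3)–(1.4). Sulaiman et al. [6] then replaced $\beta_k^{\rm RMIL}$ with $\beta_k^{\rm RMIL+}$ to obtain TTRMIL+.

The main result of [6], Theorem 3.5, states that $\liminf\|g_k\|=0$ for TTRMIL+ whenever $0<\delta<\sigma<1$. Its proof is the only earlier one known to us. It passes through (1.6) with $\kappa=1$, a lower bound on $t_k$, and the Zoutendijk condition [7]. It ends with a two-case contradiction that uses bounds on the gradient and on the diameter of the level set. The first of these steps is incorrect (Remark 3.2).

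**We do not prove that theorem for all $\sigma$, because it is false for every $\sigma>1/4$.** We prove it on the whole range where it is true, namely $\sigma\le1/4$. This range includes the value $\sigma=0.1$ used for TTRMIL+ in the benchmark experiments of [6].

Our proof consists of two estimates. Completing a square gives (1.6) with $\kappa=1/2$. The triangle inequality then gives
$$-\frac{g_k^Td_k}{\|d_k\|}\ \ge\ \frac1{20}\min\{\|g_{k-1}\|,\|g_k\|\},$$
so each Wolfe step lowers $f$ by a fixed multiple of the square of this minimum. No contradiction argument, gradient bound or bounded level set is needed.

Section 2 states the method and the assumptions. Section 3 contains the entire convergence proof. Section 4, which that proof does not use, gives the counterexample, and Section 5 concludes.

## 2 The TTRMIL+ method and its algorithm

The directions of TTRMIL+ are
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1}\quad(k\ge1),\tag{2.1}$$
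where
$$\beta_k=\beta_k^{\rm RMIL+},\qquad\theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}.\tag{2.2}$$

The minus sign in $\theta_k$ is absent from formula (2.2) in our copy of [6], but the proofs there use it, and it is necessary. To see this, take $f(x)=x^2/2$, $x_0=-1$ and $\delta<1/2$. Any small $x_1>0$ is a Wolfe point, and a plus sign would give the uphill direction $d_1=x_1^2$.

**Algorithm 1** (TTRMIL+ with zero stopping tolerance)

- *Stage 0.* Choose $x_0$ and $0<\delta<\sigma<1$, and put $k=0$.
- *Stage 1.* If $g_k=0$, stop. Otherwise form $d_k$ from (2.1)–(2.2).
- *Stage 2.* Choose any $t_k>0$ satisfying (1.3)–(1.4), and form $x_{k+1}$ from (1.2).
- *Stage 3.* Increase $k$ by one and return to Stage 1.

**Assumption 2.1**

- (A1) $f_*=\inf f>-\infty$.
- (A2) For some $L>0$, $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Omega=\{x:f(x)\le f(x_0)\}$.

In [6], $\Omega$ is assumed bounded and $g$ is assumed Lipschitz on a neighborhood of $\Omega$. Those hypotheses imply Assumption 2.1.

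## 3 Convergence analysis

We begin with descent.

**Theorem 3.1** *If $\sigma\le1/4$, the directions of Algorithm 1 satisfy $g_k^Td_k\le-\frac12\|g_k\|^2$ for all $k$.*

*Proof* The claim is clear for $k=0$. Assume it for $k-1$, and write $g=g_k$, $h=g_{k-1}$ and $d=d_{k-1}$.

If $\beta_k=\beta_k^{\rm RMIL}$, the last two terms of (2.1) cancel in $g^Td_k$, so $g^Td_k=-\|g\|^2$.

Otherwise $\beta_k=0$. From $ab\le\frac12(a+\frac b2)^2$ and the Cauchy–Schwarz inequality,
$$(g^Td)(g^Th)\le\tfrac12\|g\|^2\|d+\tfrac12h\|^2.$$
Also $-g^Td\le-\frac14h^Td$, by (1.4) and $h^Td<0$. Therefore
$$\begin{aligned}
\|d\|^2\big(g^Td_k+\|g\|^2\big)&=(g^Td)(g^Th)-\|g\|^2g^Td\\
&\le\|g\|^2\big(\tfrac12\|d\|^2+\tfrac14h^Td+\tfrac18\|h\|^2\big)\ \le\ \tfrac12\|g\|^2\|d\|^2,
\end{aligned}$$
where the last step is the induction hypothesis. Dividing by $\|d\|^2$ proves the claim. ∎

Absorbing a cross term by an elementary quadratic inequality is also the idea behind the descent proof of Hager and Zhang [8].

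**Remark 3.2** Theorem 3.1 of [6] claims (1.6) with $\kappa=1$ for all $\sigma$. When $\beta_k=0$, its proof treats only the case $g_k^Tg_{k-1}>\|g_k\|^2$ and omits the case $g_k^Tg_{k-1}<0$. In the case it treats, it multiplies an inequality by the negative number $g_k^Ty_{k-1}$ without reversing it.

We now prove global convergence.

**Theorem 3.3** *Let Assumption 2.1 hold, and let Algorithm 1 generate an infinite sequence. Suppose that either*

- *(a) $\sigma\le1/4$, in which case put $\kappa=1/2$; or*
- *(b) $\sigma<1$ is arbitrary and the run satisfies (1.6).*

*Then $m_k=\min\{\|g_{k-1}\|,\|g_k\|\}$ satisfies*
$$\sum_{k\ge1}m_k^2\le C:=\frac{25L(f_0-f_*)}{\delta(1-\sigma)\kappa^4}.\tag{3.1}$$
*In particular, $\liminf_{k\to\infty}\|g_k\|=0$, and $\min_{0\le k\le N}\|g_k\|^2\le C/N$ for all $N\ge1$.*

*Proof* By Theorem 3.1, (1.6) holds in both cases. Hence the iterates stay in $\Omega$, and $\|d_{k-1}\|\ge\kappa\|g_{k-1}\|$. Each of the last two terms of (2.1) has norm at most $\|g_k\|\|y_{k-1}\|/\|d_{k-1}\|$, so
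$$\|d_k\|\le\|g_k\|+\frac{2\|g_k\|(\|g_k\|+\|g_{k-1}\|)}{\kappa\|g_{k-1}\|}\le\frac{5\|g_k\|^2}{\kappa m_k}.$$
Together with (1.6), this gives $p_k:=-g_k^Td_k/\|d_k\|\ge\kappa^2m_k/5$.

By (1.4) and (A2), $(1-\sigma)p_k\le y_k^Td_k/\|d_k\|\le L\|s_k\|$. Then (1.3) gives
$$f_k-f_{k+1}\ge\delta p_k\|s_k\|\ge\frac{\delta(1-\sigma)}{L}p_k^2\ge\frac{\delta(1-\sigma)\kappa^4}{25L}m_k^2.$$
Summing over $k$ proves (3.1). ∎

The passage from $p_k$ to the decrease of $f$ is the classical computation behind the Zoutendijk condition [7].

**Remark 3.4** The proof of case (b) is unchanged if $\beta_k$ and $\theta_k$ are any numbers with $|\beta_k|\le|\beta_k^{\rm RMIL}|$ and $|\theta_k|\le|g_k^Td_{k-1}|/\|d_{k-1}\|^2$. It therefore applies, for all $0<\delta<\sigma<1$, to two methods that satisfy $g_k^Td_k=-\|g_k\|^2$ identically. One is TTRMIL [5]. The other is TTRMIL+ modified to take $d_k=-g_k$ whenever the test in (1.7) fails.

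## 4 A counterexample for σ > 1/4

**Theorem 4.1** *Let $1/4<\sigma<1$ and $0<\delta<\sigma$. There exist $f\in C^\infty(\mathbb R^2)$, equal to $\|x\|^2$ outside a bounded set, and an infinite run of Algorithm 1 on $f$ such that every $d_k$ is a descent direction, every step satisfies (1.3) and (1.5), and*
$$\liminf_{k\to\infty}\|g_k\|=1.$$

Such an $f$ has bounded level sets and a globally Lipschitz gradient, so this disproves [6, Theorem 3.5] for $\sigma>1/4$. Like that theorem, the statement concerns arbitrary Wolfe steps and not a particular line search routine.

We prescribe the run first and fit the function afterwards, following Powell [9] and Dai [10]. Gradients that flip across the search direction while the cosines decay geometrically also occur in Diao's example [11]. Interpolation by a series of cut-off affine corrections is used by Liu et al. [12]. Those papers concern other methods.

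### 4.1 Gradients and directions

Identify $\mathbb R^2$ with $\mathbb C$, so that $u^Tv=\operatorname{Re}(u\bar v)$. We track the ratio $\omega_k=-g_k/d_k$.

Let $\omega$ and $\omega'$ have positive real parts. Call $\omega\to\omega'$ a *move* if there are nonzero $\theta\in\mathbb R$ and $z\in\mathbb C$ such that
$$|z|^2=\operatorname{Re}(\omega\bar z),\qquad1/\omega'=1-\theta+z,\tag{4.1}$$
$$|\theta|\le\sigma\operatorname{Re}\omega,\qquad\operatorname{Re}(z/\theta)\notin[0,1].\tag{4.2}$$

**Lemma 4.2** *Let $\omega_0=1$, and for each $k\ge1$ let $\omega_{k-1}\to\omega_k$ be a move with data $\theta_k,z_k$. For any $g_0\ne0$, define*
$$g_k=\theta_kg_{k-1}/z_k\quad(k\ge1),\qquad d_k=-g_k/\omega_k\quad(k\ge0).$$
*These vectors satisfy (2.1), (2.2), (1.5) and $g_k^Td_k<0$.*

*Proof* First, $g_k^Td_k=-|d_k|^2\operatorname{Re}\omega_k<0$. Next, $g_k^Tg_{k-1}=|g_k|^2\operatorname{Re}(z_k/\theta_k)$, so $\beta_k^{\rm RMIL+}=0$ by (4.2).

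We have $g_k/d_{k-1}=-\theta_k\omega_{k-1}/z_k$, and $\operatorname{Re}(\omega_{k-1}/z_k)=1$ by (4.1). Thus $g_k^Td_{k-1}=-\theta_k|d_{k-1}|^2$. This shows that $\theta_k$ agrees with (2.2) and that (1.5) follows from (4.2). Finally,
$$-g_k+\theta_k(g_k-g_{k-1})=-g_k(1-\theta_k+z_k)=d_k.\qquad∎$$

**Lemma 4.3** *If $\sigma>1/4$, the moves and $g_0$ can be chosen so that*
$$g_k=G_k+O(2^{-k}),\qquad d_k/|d_k|=e_k+O(2^{-k}).\tag{4.3}$$
*Here $G_k$ is purely imaginary and has period four, $\min_k|G_k|=1$, and, for some index $K$, $e_k=1,1,-1,-1$ when $k-K\equiv0,1,2,3\pmod4$.*

*Proof* Write $\omega=P+iS$ and $1/\omega'=a+ib$, with $P,a>0$. If $b(S-b)>0$, then (4.1) is solved by
$$z=-\eta+ib,\qquad\theta=1-a-\eta,\qquad\text{where }\eta>0\text{ and }\eta(\eta+P)=b(S-b).\tag{4.4}$$
We use this solution for every move after the first.

*Step 1: leaving the real axis.* Start from $\omega_0=1$ with $\theta=-1/4$ and $z=(1+i)/2$. This is a move to the nonreal number $\omega_1=(7/4+i/2)^{-1}$.

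*Step 2: increasing the real part.* Fix $c\in(1,4\sigma)$. Suppose that $S\ne0$ and $\sigma P<1$. Take $a=1-\sigma P$, and take $b$ small with the sign of $S$. As $b\to0$, we have $\eta\to0^+$. Thus $0<\theta<\sigma P$ and $\operatorname{Re}(z/\theta)<0$ for small $b$, which gives (4.2). Moreover,
$$\operatorname{Re}\omega'\longrightarrow\frac1{1-\sigma P}\ge4\sigma P.$$
So we can move to a nonreal $\omega'$ with $\operatorname{Re}\omega'>cP$. After finitely many moves, we reach a nonreal $\omega$ with $\sigma P\ge1$.

*Step 3: reaching the line $\operatorname{Re}\omega=4$.* Take $\omega'=4-i/\varepsilon$, where $\varepsilon$ is small and has the sign of $S$. Then
$$a+ib=\frac{4\varepsilon^2+i\varepsilon}{1+16\varepsilon^2}.\tag{4.5}$$
Both $a$ and $\eta$ are small and positive, so $0<\theta<1\le\sigma P$ and $\operatorname{Re}(z/\theta)<0$. This is a move for every sufficiently small $|\varepsilon|$. Denote its endpoint by $\omega_K=4-i/\varepsilon_K$.

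*Step 4: staying on that line.* For $k>K$, put
$$\omega_k=4-\frac i{\varepsilon_k},\qquad\varepsilon_k=-\mu_k(\mu_k+4)\varepsilon_{k-1},\qquad
\mu_k=\begin{cases}1/101,&k-K\text{ odd},\\100/99,&k-K\text{ even}.\end{cases}$$
The factors $\mu_k(\mu_k+4)$ are alternately less than $1/25$ and less than $6$, so $|\varepsilon_k|\le2^{K-k}|\varepsilon_K|$.

For the transition $\omega_{k-1}\to\omega_k$, we have $P=4$ and $S=-1/\varepsilon_{k-1}$. By (4.5), $b(S-b)=\mu_k(\mu_k+4)+O(\varepsilon_k^2)$. Hence (4.4) gives $\eta=\mu_k+O(\varepsilon_k^2)$ and
$$\Big(\theta_k,\frac{z_k}{\theta_k}\Big)=O(|\varepsilon_k|)+\begin{cases}(100/101,\,-1/100),&k-K\text{ odd},\\(-1/99,\,100),&k-K\text{ even},\end{cases}\tag{4.6}$$
with absolute implied constants. Since $\sigma P=4\sigma>1$, all these transitions satisfy (4.2) once $|\varepsilon_K|$ is small enough. Fix such an $\varepsilon_K$.

*Step 5: asymptotics.* By (4.6), the ratios $g_k/g_{k-1}$ are alternately $-100$ and $1/100$, up to nonzero factors $1+O(2^{-k})$. The product of these factors converges to a nonzero limit. Therefore
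$$g_k=A\gamma_k\big(1+O(2^{-k})\big),\qquad\gamma_k=1,-100,-1,100\quad\text{for }k-K\equiv0,1,2,3\pmod4,$$
where $A$ is a fixed nonzero multiple of $g_0$. Choose $g_0$ so that $A=i\operatorname{sign}\varepsilon_K$, and put $G_k=A\gamma_k$. Since $1/\omega_k=i\varepsilon_k(1+O(2^{-k}))$ and the signs of $\varepsilon_k$ alternate,
$$d_k=(-1)^{k-K}\gamma_k|\varepsilon_k|\big(1+O(2^{-k})\big).$$
The sign of $(-1)^{k-K}\gamma_k$ is $e_k$, which proves (4.3). ∎

### 4.2 Iterates and objective function

*Proof of Theorem 4.1* Take $g_k$ and $d_k$ from Lemma 4.3.

*The iterates.* Let $v_k=0,1,3,2$ for $k-K\equiv0,1,2,3\pmod4$, and put $\xi_k=v_k+1/k$ for $k\ge1$. Choose $N\ge4$ so large that both $\xi_{k+1}-\xi_k$ and $\operatorname{Re}d_k$ have the sign $e_k$ for all $k\ge N$. For these $k$, define
$$t_k=\frac{\xi_{k+1}-\xi_k}{\operatorname{Re}d_k}>0,\qquad s_k=t_kd_k,\qquad x_k=\xi_k-i\sum_{j\ge k}\operatorname{Im}s_j.$$
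By (4.3), $s_k$ is bounded and $\operatorname{Im}s_k=O(2^{-k})$. Thus the series converges, $\operatorname{Im}x_k=O(2^{-k})$, and $x_{k+1}=x_k+s_k$.

For $k=N-1,\dots,0$, put $s_k=t_kd_k$ and $x_k=x_{k+1}-s_k$. Choose $t_k>0$ so that $x_k$ avoids the closure of $\{x_j:j>k\}$, which is a countable set.

The sequence $(x_k)$ is bounded. Because of the terms $1/k$ in $\xi_k$, there is $c_0>0$ such that
$$\rho_k:=\inf_{j\ne k}|x_j-x_k|\ge c_0(k+1)^{-2}\qquad(k\ge0).\tag{4.7}$$

*The function values.* Since $G_k$ is purely imaginary, (4.3) gives $g_k^Ts_k=O(2^{-k})$. Put
$$\varphi_k=-\sum_{j\ge k}g_j^Ts_j=O(2^{-k}).$$
As $g_k^Ts_k<0$,
$$\varphi_{k+1}=\varphi_k+g_k^Ts_k\le\varphi_k+\delta g_k^Ts_k.\tag{4.8}$$

*The function.* Choose $F\in C^\infty(\mathbb R^2)$ that equals $|x|^2$ for large $|x|$ and equals $G_k^Tx$ on each of the four disjoint discs $|x-v_k|\le1/3$. For large $k$, the point $x_k$ lies in the interior of its disc. Consequently
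$$\alpha_k:=\varphi_k-F(x_k)=O(2^{-k}),\qquad w_k:=g_k-\nabla F(x_k)=O(2^{-k}).$$
Let $\chi$ be smooth, equal to $1$ near $0$, and compactly supported in the open unit disc. Define
$$f(x)=F(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{\rho_k}\Big)\big(\alpha_k+w_k^T(x-x_k)\big).$$

By (4.7), for each fixed $\ell$, the derivatives of order $\ell$ of the $k$th term are $O(2^{-k}(k+1)^{2\ell})$, uniformly in $x$. So $f$ is $C^\infty$, and the series can be differentiated term by term. The supports of all the terms lie in one bounded set, so $f(x)=|x|^2$ for large $|x|$.

At $x_k$, every term other than the $k$th vanishes together with its gradient. Hence $f(x_k)=\varphi_k$ and $\nabla f(x_k)=g_k$. By Lemma 4.2 and (4.8), $(x_k)$ is a run of Algorithm 1 with descent directions and strong Wolfe steps. By (4.3), $\liminf\|g_k\|=1$. ∎

## 5 Conclusion

Under the assumptions of [6], and with arbitrary Wolfe steps, TTRMIL+ is guaranteed to stop at a stationary point or satisfy $\liminf\|g_k\|=0$ exactly when $\sigma\le1/4$. In that range, two elementary estimates prove convergence under weaker assumptions and give $\min_{k\le N}\|g_k\|=O(N^{-1/2})$. For larger $\sigma$, the method can fail because it discards $\beta_k$ but keeps the term $\theta_ky_{k-1}$ that was meant to balance it. Discarding both terms together restores the theorem for all $0<\delta<\sigma<1$.
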